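# A Short Proof of the Convergence Rate of Streaming Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Kpotufe and Orabona, which states that their streaming partition-based regressor has $L_2$ error $\tilde{\mathcal O}(n^{-2/(2+d)})$ in the unknown dimension $d$. We prove both of its inequalities from first principles, for the same algorithm and with explicit constants. The proof needs no concentration inequality, uniform convergence or Voronoi partition. The original analysis tacitly takes $d$ to be an integer. We show that the stated rate can fail otherwise, and that a simpler tuning rule attains it for every real $d>0$.

## 1 Introduction

A partition-based regressor groups nearby inputs and averages their outputs. When the data arrives as a stream, the groups must be formed on the fly, with a *binwidth* that shrinks at a speed suited to the unknown dimension. Kpotufe and Orabona [6] do this by guessing the dimension and raising the guess whenever too many groups appear. Their main result, Theorem 1 of [6], gives this procedure a nearly minimax error at all times.

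Two features seem to complicate the analysis. Points of one group were admitted at different binwidths, so the groups have no regular shape. Also, a query inherits the estimate of its nearest sample point, so a single poor estimate might spread over a large region. We show that each issue is settled by one elementary inequality.

### 1.1 Technical Overview of Results

**Error on the sample.** The proof in [6] bounds the bias at each point through its distances to all other points of its cell. It then collapses a triple sum to get a risk bound for each phase, and merges the phases by concavity. We use instead that an average is a least-squares fit. The total error is then controlled by two numbers: the number of cells, and the sum of squared distances from points to their centers. Both are bounded by counting.

**Error at a new query.** This is the main simplification. To bound the mass of every Voronoi cell, [6] shows that the sample covers the whole space with high probability. This takes an auxiliary net, Bernstein's inequality, a union bound and a doubling argument. We charge each estimate only for the queries within a fixed distance $r$ of it. These queries have small mass for *every* sample. What remains is the chance that one fixed ball is empty, for which $(1-p)^n\le e^{-np}$ suffices.

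The complete proof occupies Sections 4.1 and 4.2 and invokes no outside result. Section 4.3, on fractional dimension, is not needed for it.

### 1.2 Related Work

The closest work is [6], which contains the only earlier proof of the theorem that we know. We keep its division into sample error and $L_2$ error. We also keep, and reprove, its packing argument bounding the dimension guesses.

Online covers with shrinking radii appear in Hazan and Megiddo [4], and later in [2, 7]. These regret analyses pay one cost per ball and one approximation cost per point. In particular, Lemma 2 of [2] compares the best constant on a ball with the function value at its center, as we do. That paper concerns classification regret and retains the phase analysis of [6].

Our Lemma 1 combines this comparison with the standard fixed-design bound for least squares [3, Chapter 11]. The empty-ball estimate is classical for nearest neighbors; see [1] and [3, Chapter 6]. The tuning rule of Section 3.2 is a streaming analogue of the stopping rule in [5], which balances partition size against squared diameter.

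## 2 Preliminaries

### 2.1 Notions of metric dimension

Let $(\mathcal X,\rho)$ have diameter at most 1, and let $\mu$ be a probability measure on it. Balls are closed and logarithms are natural.

**Definition 1.** The space has *metric-measure dimension* $d>0$ if, for some $a,b>0$, we have $ar^d\le\mu(B(x,r))\le br^d$ for all $x\in\mathcal X$ and $0<r\le1$.

Taking $r=1$ shows $b\ge1$, so the upper bound also holds for $r>1$.

**Definition 2.** The space has *metric dimension* $d$, with constant $\hat C_\rho$, if for every $0<r\le1$ it is covered by at most $\hat C_\rho r^{-d}$ balls of radius $r$.

Necessarily $\hat C_\rho\ge1$. Definition 1 implies Definition 2: points more than $r$ apart have disjoint balls of radius $r/2$, so they number at most $(2/r)^d/a$, and a maximal such set gives a cover.

A ball of radius $\epsilon/4$ cannot contain two points more than $\epsilon/2$ apart. Hence, for $0<\epsilon\le1$,

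$$
\text{if all pairwise distances in } Z \text{ exceed } \epsilon/2,\quad\text{then}\quad |Z|\le\hat C_\rho(4/\epsilon)^d. \tag{1}
$$

### 2.2 Problem Setup

The pairs $(x_t,Y_t)$ are i.i.d. with $x_t\sim\mu$. Given $x_t=x$, the output has mean $f(x)$ and lies in a fixed interval of length $\Delta_Y$. The function $f$ is $\lambda$-Lipschitz. We write $x^n=(x_1,\dots,x_n)$.

At time $n$ the algorithm holds an estimate $\hat y_t$ for each $t\le n$, denoted $f_n(x_t)$ in [6]. It answers a query $x$ with $f_n(x)=\hat y_t$, where $x_t$ is a nearest sample point to $x$.

The **$L_2$ error** is $\mathbb E\|f_n-f\|_{2,\mu}^2$. The **average error** on an arbitrary input sequence is

$$
A_n(x^n)=\frac1n\sum_{t=1}^n\mathbb E_{Y^n|x^n}\big(\hat y_t-f(x_t)\big)^2,
$$

where the outputs are independent given the inputs.

### 2.3 Algorithm

We restate the procedure of [6]. It sorts the time indices into *cells*, each with a center, and $\hat y_t$ is the mean output of the cell containing $t$.

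> **Algorithm 1** (parameter $\hat C$). Start with guess $k=1$, clock $s=0$ and active centers $S=\emptyset$. For $t=1,2,\dots$:
>
> 1. Increase $s$ by one and set $\epsilon_t=s^{-1/(2+k)}$.
> 2. If $S\neq\emptyset$, find $c\in S$ with $\rho(x_t,c)\le2\rho(x_t,S)$. If $\rho(x_t,c)\le\epsilon_t$, put $t$ in the cell of $c$ and move on to time $t+1$.
> 3. If $|S|+1>\hat C(4/\epsilon_t)^k$, start a new *phase*: replace $k$ by the least integer $k'$ with $|S|+1\le\hat C(4/\epsilon_t)^{k'}$, then reset $S=\emptyset$ and $s=0$.
> 4. Open the cell $\{t\}$ with center $x_t$, and add $x_t$ to $S$.

Cells of earlier phases keep their estimates. The resets are implicit in the pseudocode of [6], and our proof is unchanged if the clock restarts at 1. Ties and approximate neighbors may be resolved by any measurable rule that ignores the outputs. The cells therefore depend only on the inputs.

## 3 Discussion of Results

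### 3.1 Convergence rates

**Theorem 1.** *Let $(\mathcal X,\mu,\rho)$ have metric-measure dimension $d$, and let $D=\lceil d\rceil$. For every $n\ge1$, Algorithm 1 satisfies*

$$
\mathbb E\|f_n-f\|_{2,\mu}^2\le\frac{2b\log n}{a}\,\sup_{x^n}A_n(x^n)+2\lambda^2\Big(\frac{\log n}{an}\Big)^{2/d}+\frac{\Delta_Y^2}{n}. \tag{2}
$$

*If $\hat C\ge\hat C_\rho$, then also*

$$
\sup_{x^n}A_n(x^n)\le\hat C\,4^D\,(\Delta_Y^2+\lambda^2)\,n^{-2/(2+D)}. \tag{3}
$$

Inequality (2) gives the first claim of [6, Theorem 1], with $C=\max\{2b/(ad),\,2(ad)^{-2/d}\}$. For integer $d$, inequality (3) is its second claim, with $C'=\hat C4^d$. Together they bound the $L_2$ error by $\mathcal O(n^{-2/(2+d)}\log n)$.

### 3.2 Fractional dimension

In [6], the second claim is printed with $d$ in place of $D$. Its proof asserts that a guess which has been rounded up is still at most $d$, and this presumes that $d$ is an integer. No proof can remove the ceiling in general.

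**Proposition 1.** *There is a problem satisfying the assumptions of Theorem 1, with $d=\log2/\log3$, on which Algorithm 1 with any $\hat C\ge\hat C_\rho$ has $L_2$ error $\Omega(n^{-2/3})$ and $\sup_{x^n}A_n=\Omega(n^{-2/3}/\log n)$. Thus neither error is $\tilde{\mathcal O}(n^{-2/(2+d)})$.*

The intended rate is recovered by dropping the guesses altogether.

**Proposition 2.** *Delete Step 3 of Algorithm 1, and use $\epsilon_t=\sqrt{(|S|+1)/t}$ in Step 1. Then, for every real metric-measure dimension $d>0$, inequality (2) holds and*

$$
\sup_{x^n}A_n(x^n)\le8\hat C_\rho\big(\Delta_Y^2+8(1+2/d)\lambda^2\big)\,n^{-2/(2+d)}.
$$

## 4 Analysis

### 4.1 Bounds on Average Error

Fix $x^n$. Let $K_n$ be the number of cells opened up to time $n$, over all phases. Let $c_t$ be the center of the cell containing $t$, and put $Q_n=\sum_{t\le n}\rho(x_t,c_t)^2$.

**Lemma 1.** $\;nA_n(x^n)\le\Delta_Y^2K_n/4+\lambda^2Q_n$.

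*Proof.* Take a cell $G$ with center $c$. Let $\bar Y$ and $\bar f$ be the averages of $Y_t$ and $f(x_t)$ over $t\in G$. Given $x^n$, the variable $\bar Y$ has mean $\bar f$ and variance at most $\Delta_Y^2/(4|G|)$. Since $\bar f$ minimizes $v\mapsto\sum_{t\in G}(v-f(x_t))^2$,

$$
\sum_{t\in G}\mathbb E\big(\bar Y-f(x_t)\big)^2
=|G|\operatorname{Var}\bar Y+\sum_{t\in G}\big(\bar f-f(x_t)\big)^2
\le\frac{\Delta_Y^2}{4}+\sum_{t\in G}\big(f(c)-f(x_t)\big)^2 .
$$

Apply the Lipschitz condition and sum over the cells. $\square$

**Lemma 2.** *Let $\hat C\ge\hat C_\rho$ and $N=n^{D/(2+D)}$. The phases have distinct guesses in $\{1,\dots,D\}$, and*

$$
K_n\le\tfrac43\hat C4^DN,\qquad Q_n\le3DN.
$$

*Proof.* A point $x_t$ that reaches Step 3 is more than $\epsilon_t/2$ from every active center. Binwidths decrease within a phase, so all pairwise distances in $S\cup\{x_t\}$ exceed $\epsilon_t/2$. By (1), $|S|+1\le\hat C(4/\epsilon_t)^D$. Any new guess therefore satisfies $k<k'\le D$.

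Consider the phase with guess $k$. By the test in Step 3, each center after the first leaves

$$
|S|\le\hat C4^ks^{k/(2+k)}\le\hat C4^kN.
$$

The last bound also holds when $|S|=1$. A center contributes nothing to $Q_n$, and any other point, arriving at clock value $s$, contributes at most $s^{-2/(2+k)}\le s^{-2/(2+D)}$. So the phase contributes at most $\int_0^n s^{-2/(2+D)}\,ds\le3N$ to $Q_n$. Sum both bounds over $k=1,\dots,D$. $\square$

### 4.2 Bound on $L_2$ Error

*Proof of Theorem 1.* Lemmas 1 and 2 give (3), since $3D\le4^D$ and $\hat C\ge1$.

For (2), note that $|f_n-f|\le\Delta_Y$, which settles $n=1$. For $n\ge2$, define $r$ by $ar^d=(\log n)/n$. For every sample and every query $x$,

$$
\big(f_n(x)-f(x)\big)^2\le2\sum_{t=1}^n\big(\hat y_t-f(x_t)\big)^2\,\mathbf 1\{x\in B(x_t,r)\}+2\lambda^2r^2+\Delta_Y^2\,\mathbf 1\{x^n\text{ misses }B(x,r)\}. \tag{4}
$$

Indeed, if the sample misses $B(x,r)$, the last term suffices. Otherwise the nearest point $x_t$ lies in that ball, and $|f_n(x)-f(x)|\le|\hat y_t-f(x_t)|+\lambda r$.

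Integrate (4) over $x\sim\mu$ and take the expectation over the sample. For every sample, $\mu(B(x_t,r))\le br^d=b\log n/(an)$. The first term thus contributes at most $(2b/a)(\log n)\,\mathbb E A_n(x^n)$.

For each fixed $x$, the sample misses $B(x,r)$ with probability at most $(1-ar^d)^n\le e^{-nar^d}=1/n$ if $r\le1$, and with probability 0 if $r>1$. By Fubini's theorem, the last term contributes at most $\Delta_Y^2/n$. This proves (2). $\square$

### 4.3 Fractional dimension

*Proof of Proposition 1.* Take the middle-thirds Cantor set with its uniform measure, and let $Y=f(x)=x$. If $3^{-j}\le r<3^{1-j}$ with $j\ge1$, then $B(x,r)$ contains the level-$j$ piece of $x$ and lies within its level-$(j-1)$ piece. So Definition 1 holds with $a=1/2$ and $b=2$.

Since $D=1$, Lemma 2 leaves a single phase, with $\epsilon_t=t^{-1/3}$. The centers are more than $n^{-1/3}/2$ apart, so (1) gives $K_n\le\hat C_\rho4^dn^{d/3}$.

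The function $f_n$ takes at most $K_n$ values. Put $r=\frac12(4K_n)^{-1/d}$. The points of $\mathcal X$ within $r$ of any one value lie in a ball of radius $2r$, whose mass is at most $1/(2K_n)$. Hence $|f_n(x)-x|>r$ on a set of mass at least $1/2$. For every sample, then,

$$
\|f_n-f\|_{2,\mu}^2\ge r^2/2=\Omega(n^{-2/3}).
$$

The last two terms of (2) are $\mathcal O(1/n)$ here, so (2) forces $\sup_{x^n}A_n=\Omega(n^{-2/3}/\log n)$. $\square$

*Proof of Proposition 2.* Neither Lemma 1 nor the proof of (2) depends on the tuning rule, so it remains to bound $K_n$ and $Q_n$.

For $j\le K_n$, the $j$-th center was opened at binwidth at least $\sqrt{j/n}$. Put $\epsilon=\sqrt{K_n/(2n)}$. The centers with $j\ge K_n/2$ number at least $K_n/2$ and are more than $\epsilon/2$ apart. By (1),

$$
K_n/2\le\hat C_\rho4^d(2n/K_n)^{d/2},\qquad\text{hence}\qquad K_n\le32\,\hat C_\rho\,n^{d/(2+d)}.
$$

This holds at all times, so $\epsilon_t^2\le2K_t/t\le64\hat C_\rho t^{-2/(2+d)}$. Summing gives $Q_n\le64\hat C_\rho(1+2/d)\,n^{d/(2+d)}$. Now apply Lemma 1. $\square$

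## 5 Conclusions

The guarantee of Kpotufe and Orabona follows from the least-squares property of an average, a packing count, and the pointwise inequality (4). Only the count depends on how the binwidth is tuned, which is why the argument also covers a rule with no phases and no input constant. The logarithmic factor enters only through (4). We leave open whether it can be removed from the $L_2$ rate of Algorithm 1.
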